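# A Nearly Optimal Barrier and an Infeasible Interior-Point Algorithm for Posynomial Geometric Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit self-concordant barrier with parameter $O(m\log^4(2n))$ for every strictly feasible system of posynomial inequalities in $m$ variables with $n$ terms in all. The barrier uses only the $m$ logarithmic variables and can be evaluated deterministically. Its parameter is optimal in the worst case up to the logarithmic factor, whereas the classical barriers have parameter of order $n$.

From it we obtain an infeasible algorithm for the primal and dual programs that needs no consistency, attainment or interior-point assumption. For a tolerance $\epsilon$ it takes $O(\sqrt m\,\log^2(2n)\log(2nB/\epsilon))$ Newton steps in real arithmetic, where $B$ is logarithmic in $n$ and in the coefficients. The *degree of difficulty* $d=n-m-1$ thus enters only through logarithms.

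If the dual is consistent with finite value, both feasibility residuals are $O(\epsilon)$. Both objective errors are then $O(\epsilon^{2^{-s}})$, where $s=\min\{m,d,p\}$, $p$ is the number of constraints, and the constants depend on the program. The exponent in the underlying error bound is sharp.

**Key words:** Geometric programming, degree of difficulty, self-concordant barrier, Lewis weights, infeasible algorithm, subfeasible solutions.

## 1 Introduction

Posynomial models are used in engineering design, statistics, manufacturing and chemical equilibrium, see [6, 12]. The *primal geometric program* is

$$
(GP)\qquad \text{minimize } g_0(t)\quad\text{subject to } g_k(t)\le 1,\ k=1,\dots,p,\quad t\in R^m_{++},
$$

where

$$
g_k(t)=\sum_{[k]}c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}} .
$$

The nonempty sets $[0],\dots,[p]$ partition the $n$ terms, the $c_i$ are positive, and the exponent vectors $a_i$ are real. After a monomial change of variables we may assume that the $a_i$ span $R^m$. The *degree of difficulty* is $d=n-m-1$.

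Kortanek, Xu and Ye [12] found that their infeasible interior-point code was hardly affected by $d$. One of their examples has $m=126$ and $d=3494$. They gave no complexity bound, and their convergence theory assumes bounded subconsistency. This raises the question of whether some interior-point method is *provably* insensitive to the degree of difficulty.

The available bounds do not settle it. The barriers of Nesterov and Nemirovskii [17] and of den Hertog et al. [10] have parameter of order $n$, and so give $O(\sqrt{m+d})$ steps per digit. The recent analysis of unconstrained programs in [4] has the same square root; see also [9] for bit complexity. The universal and entropic barriers [17, 3] have parameter $O(m)$, but are defined by $m$-dimensional integrals. Trust-region methods such as [7] can avoid powers of $n$, at the price of a polynomial dependence on a diameter.

The closest earlier result is that of Lee and Sidford [13]. Using Lewis weights, they gave a computable barrier with parameter $O(m\log^5n)$ for polytopes, which is the case of one term per constraint. Song and Zhang [18] recently extended this to semidefinite programs. Neither result covers $(GP)$. In logarithmic variables its feasible region is in general not semialgebraic, and the usual conic reformulation adds a variable for every term.

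In this paper we give such a barrier for arbitrary posynomial constraints. From [13] we take the idea of defining the barrier by a regularized determinant problem. Matrix-valued summands appear in [1, 15], and adding a small multiple of an unweighted barrier goes back to [19]. The new difficulty is that the normal of a curved constraint rotates, which contributes negative curvature to the determinant. We assign to each *term* a nonlinear slack that measures how far the term can move before it affects its constraint. These slacks are log-concave, and they keep the rotation small enough to be absorbed.

Section 2 fixes notation for the dual program and for barriers. Section 3 contains the barrier and the main theorem. Section 4 recovers dual solutions. Sections 5 and 6 give the infeasible algorithm and its linear algebra. Section 7 treats duality states and objective errors, where the degree of difficulty does play a role. Section 8 concludes. Throughout, we compute with real numbers and allow $\exp$ and $\ln$.

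## 2 The dual program and self-concordant barriers

Put $y=\ln t$ and $\ell_i(y)=a_i^Ty+\ln c_i$. From now on $g_k=\sum_{[k]}e^{\ell_i}$ and $f_k=\ln g_k$ are functions of $y$. For $x\ge0$ let

$$
\lambda_k=\sum_{[k]}x_i,\qquad \lambda_+=\sum_{k\ge1}\lambda_k,\qquad F(x)=\sum_k\sum_{[k]}x_i\ln\frac{x_i}{c_i\lambda_k}.
$$

The function $F$ is continuous, convex and positively homogeneous. The dual program, in logarithmic form, is

$$
(GD)\qquad v^*:=\sup\Big\{-F(x):\ \lambda_0=1,\ \sum_i x_ia_i=0,\ x\ge0\Big\}.
$$

If $(GD)$ is consistent and $v^*<\infty$, then $e^{v^*}$ is the *subvalue* of $(GP)$ [6, p. 166]. This is the limit of its value as the right-hand sides decrease to 1.

Let $KL_k\ge0$ be the relative entropy of $(x_i/\lambda_k)_{[k]}$ with respect to $(e^{\ell_i}/g_k)_{[k]}$. Then

$$
\mathrm{gap}(y,x):=\sum_k\sum_{[k]}x_i\ln\frac{x_i}{\lambda_ke^{\ell_i(y)}}=F(x)-\sum_ix_ia_i^Ty=\sum_k\lambda_k\,(KL_k-f_k(y)).\tag{1}
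$$

In particular, if $x$ is dual feasible and $f_k(y)\le\theta$ for all $k\ge1$, then

$$
f_0(y)+\lambda_+\theta\ \ge\ -F(x).\tag{2}
$$

A smooth function $\Psi$ with positive definite Hessian on an open convex set $K$ is a *self-concordant barrier with parameter $\nu\ge1$* if it tends to infinity at $\partial K$ and, along every line,

$$
|\Psi'''|\le2(\Psi'')^{3/2},\qquad(\Psi')^2\le\nu\Psi''.
$$

Let $\|\cdot\|_y$ be the norm given by $\nabla^2\Psi(y)$ and $\|\cdot\|_y^*$ its dual. For $f(y)=\gamma^Ty+\Psi(y)$ write $N=\mathrm{dec}(\gamma,y)=\|\nabla f(y)\|_y^*$. We use three standard facts [16, Chapter 4].

- **(B1)** If $\|h\|_y<1$, then $y\pm h\in K$. If $y\pm h\in\bar K$, then $\|h\|_y\le3\nu$.
- **(B2)** If $\|h\|_y<1$, then $f(y+h)\le f(y)+\nabla f(y)^Th+\|h\|_y^2/(2-2\|h\|_y)$.
- **(B3)** We have $f(y)-\inf f\ge N-\ln(1+N)$. If $N<1$, then $f(y)-\inf f\le-N-\ln(1-N)$, and a Newton step reduces $N$ to at most $N^2/(1-N)^2$.

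We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_1$ the trace norm.

## 3 A barrier without auxiliary variables

In this section and the next there is no objective block. We consider

$$
K=\{y\in R^m:\ g_k(y)<1,\ k=1,\dots,p\},
$$

with $n$ terms in all. We assume that $K$ is nonempty and that the $a_i$ span $R^m$.

**Definition 1** *For $y\in K$ and $i\in[k]$ let*

$$
\phi_k=-\ln(1-g_k),\qquad v_i=\ell_i+\phi_k,\qquad u_i=e^{v_i},\qquad r_i=\ln\big(1+u_i^{-1/2}\big),
$$

$$
\xi_k=\sum_{[k]}u_ia_i,\qquad H_k=\sum_{[k]}u_ia_ia_i^T .
$$

*Set $q=\lceil4\log_2(2n)\rceil$ and $\kappa=1/(128q)$. A **piece** $j$ is either a term $i$ or a constraint $k$. Each of the $n+p$ pieces carries a matrix and a function:*

$$
G_i=\frac{a_ia_i^T}{r_i^2},\quad b_i=-2\ln r_i;\qquad\quad G_k=\kappa^2\big(4H_k+\xi_k\xi_k^T\big),\quad b_k=\phi_k .
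$$

*Finally, let*

$$
L(y,S)=-\ln\det S+\frac1q\sum_j\langle G_j(y),S\rangle^q,\qquad
\Phi(y)=\min_{S\succ0}L(y,S)+\frac1n\sum_jb_j(y).\tag{3}
$$

Observe that $\nabla\phi_k=\xi_k$ and $\nabla^2\phi_k=H_k+\xi_k\xi_k^T$.

Since $\sum_jG_j\succ0$, the function $L(y,\cdot)$ has compact level sets. Its Hessian is positive definite. It therefore has a unique minimizer $S(y)$, which is smooth in $y$. Put

$$
R_j=\langle G_j,S(y)\rangle,\qquad \omega_j=R_j^q+\frac1n,\qquad \mathcal E(y)=\sum_j\omega_j\nabla^2b_j(y).
$$

**Theorem 1** *There is an absolute constant $C_0$ such that $\Psi=C_0q^4\Phi$ is a self-concordant barrier for $K$ with parameter $O(m\log^4(2n))$. Moreover,*

$$
\tfrac14\,\mathcal E(y)\preceq\nabla^2\Phi(y)\preceq O(q)\,\mathcal E(y).\tag{4}
$$

**Remark 1** The constraints $t_1\le1,\dots,t_m\le1$ give an orthant, for which every barrier has parameter at least $m$ [17, Proposition 2.3.6]. So only the logarithmic factor can be improved in general.

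The proof occupies Sections 3.1–3.4.

### 3.1 Normalization

Fix $y\in K$. A linear change of variables alters $\Phi$ only by a constant, so we may assume $S(y)=I$. The optimality condition in (3) and its trace are

$$
\sum_jR_j^{q-1}G_j=I,\qquad\sum_jR_j^q=m.\tag{5}
$$

Hence $R_j=\operatorname{tr}G_j\le m^{1/q}\le2$. With $T_k=\operatorname{tr}H_k$, this says

$$
|a_i|^2\le2r_i^2,\qquad\kappa^2\big(4T_k+|\xi_k|^2\big)\le2.\tag{6}
$$

Our choice of $q$ gives $q\ge4$, $2^{-q}\le(2n)^{-4}$ and $q2^{-q}\le1/n$. Treating $R_j\ge1/2$ and $R_j<1/2$ separately, we get

$$
R_j^{q-l}\le2^l\omega_j,\qquad l=1,2,3.\tag{7}
$$

Fix a direction $h$. Primes denote derivatives along $y+\alpha h$ at $\alpha=0$. Let

$$
\delta_i=a_i^Th,\qquad e_j=b_j'',\qquad E=\sum_j\omega_je_j=h^T\mathcal Eh,\qquad\bar e_j=e_j+E/n.
$$

We shall see in (9) and (11) that $e_j\ge0$. Since $\sum_j\omega_j\le m+2\le3n$,

$$
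\sum_j\omega_j\bar e_j\le4E,\qquad\sum_je_j\le nE.\tag{8}
$$

### 3.2 Estimates for a single piece

For $i\in[k]$ we have $v_i'=\delta_i+\phi_k'$ and $v_i''=e_k$. Direct differentiation gives

$$
e_k=\sum_{[k]}u_i\delta_i^2+(\phi_k')^2,\qquad
\phi_k'''=\sum_{[k]}u_i\delta_i^3+3\phi_k'\sum_{[k]}u_i\delta_i^2+2(\phi_k')^3.\tag{9}
$$

Write $b_i=\beta(v_i)$, where $\beta(v)=-2\ln r$ and $r=\ln(1+e^{-v/2})$. Let $\beta_1,\beta_2,\beta_3$ be the first three derivatives of $\beta$. Put $\rho=1+r$ and

$$
\psi(r)=\frac{1-e^{-r}}r=\int_0^1e^{-\sigma r}\,d\sigma .
$$

Since $dr/dv=-(1-e^{-r})/2$,

$$
\beta_1=\psi,\qquad\beta_2=-\tfrac12(1-e^{-r})\,\psi^{(1)},\qquad
\beta_3=\tfrac14(1-e^{-r})\big[(1-e^{-r})\psi^{(2)}+e^{-r}\psi^{(1)}\big].
$$

The integral shows that $(-1)^l\psi^{(l)}$ lies between two positive multiples of $\rho^{-l-1}$ for $l=0,1,2$. Therefore

$$
\rho^{-1}\lesssim\beta_1\le\min\{1,1/r\},\qquad0<\beta_2\lesssim\rho^{-2},\qquad|\beta_3|\lesssim\rho^{-3},\tag{10}
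$$

and $\beta_2\gtrsim r^{-2}$ for $r\ge1$. For $r\ge4$ the explicit formulas give $\beta_1,\beta_2\ge0.4\,r^{-2}$.

Also $u_i=(e^{r_i}-1)^{-2}$. Thus $u_ir_i^2\le1$ always, and $u_ir_i^2\ge1/4$ when $r_i\le1$. By the chain rule,

$$
b_i'=\beta_1v_i',\qquad e_i=\beta_1e_k+\beta_2(v_i')^2,\qquad b_i'''=\beta_1\phi_k'''+3\beta_2v_i'e_k+\beta_3(v_i')^3.\tag{11}
$$

**Lemma 1** *For every piece $j$ and every constraint $k$:*

*(a) $h^TG_jh\lesssim e_j$, $\ (b_j')^2\lesssim e_j$, and $|h|^2\lesssim E$.*

*(b) $\sum_{[k]}u_ir_i\delta_i^2\le q\bar e_k$, and $\sum_{[k]}u_ir_i^l\delta_i^2\lesssim q^l\bar e_k$ for $l=2,3$.*

*(c) $\bar e_j\lesssim q^2E$ and $|b_j'''|\lesssim q\sqrt E\,\bar e_j$.*

**Proof** (a) For a constraint, the first two claims follow from (9). Consider a term $i\in[k]$. If $r_i\le1$, then $\delta_i^2/r_i^2\le4u_i\delta_i^2\le4e_k\lesssim e_i$. If $r_i>1$, then

$$
\delta_i^2/r_i^2\le2\big((v_i')^2+e_k\big)/r_i^2\lesssim e_i .
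$$

For $r_i\ge4$ the last bound holds in the form $\delta_i^2/r_i^2\le5e_i$. In all cases it follows that

$$
(v_i')^2/\rho_i^2\le2(\delta_i^2+e_k)/\rho_i^2\lesssim e_i,\tag{12}
$$

which bounds $(b_i')^2$. By (5) and (7), $|h|^2=\sum_jR_j^{q-1}h^TG_jh\lesssim E$.

(b) The terms with $r_i\le q$ contribute at most $q^le_k$. If $r_i>q\ge4$, then $u_ir_i^3\le2e^{-r_i}$. For $l=1$ the remaining terms therefore contribute at most

$$
10e^{-q}\sum_ie_i\le10(2n)^{-4}nE\le E/n .
$$

For $l=2,3$ use $u_ir_i^{l+2}\lesssim e^{-r_i}$ in the same way.

(c) We have $e_k\le\kappa^{-2}h^TG_kh\le2\kappa^{-2}|h|^2\lesssim q^2E$. By (6) and (a),

$$
|\delta_i|\lesssim r_i\sqrt E.\tag{13}
$$

So (10) and (11) give $e_i\lesssim e_k+\delta_i^2/\rho_i^2\lesssim q^2E$. Next, (9), (13) and (b) give

$$
|\phi_k'''|\lesssim\sqrt E\sum_{[k]}u_ir_i\delta_i^2+e_k^{3/2}\lesssim q\sqrt E\,\bar e_k .
$$

Since $\beta_1\bar e_k\le\bar e_i$, the first summand of $b_i'''$ is $O(q\sqrt E\,\bar e_i)$. The other two are $O(e_i^{3/2})$, by (10), (12) and $e_k/\rho_i\lesssim e_i$.

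Q.E.D.

Factor $G_j=P_jP_j^T$ as follows. For a term, $P_i$ is the single column $e^{b_i/2}a_i$. For a constraint, $P_k$ has the columns $2\kappa e^{v_i/2}a_i$, $i\in[k]$, and the column $\kappa\xi_k$. For a fixed constraint $k$ put

$$
\eta_l=\sum_{[k]}u_i\delta_i^l\,a_i .
$$

The Cauchy–Schwarz inequality, (6), (13) and Lemma 1(b) give

$$
|\eta_1|^2\le T_ke_k,\qquad|\eta_2|\le\sqrt2\,q\bar e_k,\qquad|\eta_3|\lesssim q^2\sqrt E\,\bar e_k.\tag{14}
$$

**Lemma 2** *For every piece,*

$$
\|G_j'\|_1\lesssim\sqrt{\bar e_j},\qquad\|G_j''\|_1\lesssim\bar e_j,\qquad\|G_j'''\|_1\lesssim q\sqrt E\,\bar e_j,\qquad\|P_j'\|_F^2\lesssim\bar e_j .
$$

**Proof** Call a scalar, vector or matrix function of $\alpha$ *tame* if its derivatives of orders $0,1,2,3$ at zero are bounded by absolute multiples of

$$
1,\qquad\sqrt{\bar e_j},\qquad\bar e_j,\qquad q\sqrt E\,\bar e_j ,
$$

with matrices measured in the trace norm. A product of two tame functions is tame, because $\sqrt{\bar e_j}\lesssim q\sqrt E$. By Lemma 1, $\pi_j(\alpha)=\exp(b_j(y+\alpha h)-b_j(y))$ is tame.

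For a term, $G_i(y+\alpha h)=\pi_i(\alpha)G_i(y)$ and $P_i'=b_i'P_i/2$, which proves all four bounds.

For a constraint,

$$
\kappa\xi_k(y+\alpha h)=\pi_k(\alpha)\cdot\kappa\sum_{[k]}u_ie^{\alpha\delta_i}a_i,\qquad
\kappa^2H_k(y+\alpha h)=\pi_k(\alpha)\cdot\kappa^2\sum_{[k]}u_ie^{\alpha\delta_i}a_ia_i^T .
$$

The vector factor is tame by (6) and (14). The $l$-th derivative of the matrix factor has trace norm at most $\kappa^2\sum_{[k]}u_i|\delta_i|^l|a_i|^2$. This has the required size for $l=0$ by (6), and for $l=2,3$ by (6), (13) and Lemma 1(b). The case $l=1$ follows from $l=0$ and $l=2$ by Cauchy–Schwarz. Hence $G_k$ is tame. The same estimates give

$$
\|P_k'\|_F^2=\kappa^2\sum_{[k]}u_i(\delta_i+\phi_k')^2|a_i|^2+\kappa^2|\xi_k'|^2\lesssim\bar e_k .
$$

Q.E.D.

### 3.3 The curvature inequality

The next lemma is the reason for the choices in Definition 1.

**Lemma 3** *Let $W$ be symmetric and $R_j(\alpha)=\langle G_j(y+\alpha h),e^{\alpha W}\rangle$. Then*

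$$
R_j''\ \ge\ \|WP_j+2P_j'\|_F^2+\tfrac12R_je_j-\tfrac1{32}\bar e_j .
$$

**Proof** For any vector function $z(\alpha)$,

$$
(z^Te^{\alpha W}z)''=|Wz+2z'|^2+2\big(z^Tz''-|z'|^2\big).\tag{15}
$$

If $z=e^{b/2}a$ with $a$ constant, the last summand equals $b''|z|^2$. This proves the lemma for terms. It also shows that the columns $2\kappa e^{v_i/2}a_i$ of $P_k$ contribute $4\kappa^2T_ke_k$ through that summand.

For the remaining column,

$$
\xi_k'=\eta_1+\phi_k'\xi_k,\qquad\xi_k''=\eta_2+2\phi_k'\eta_1+\big(e_k+(\phi_k')^2\big)\xi_k ,
$$

and so

$$
\xi_k^T\xi_k''-|\xi_k'|^2=e_k|\xi_k|^2+\xi_k^T\eta_2-|\eta_1|^2 .
$$

Using (14) and $\kappa|\xi_k|\le\sqrt2$, we obtain

$$
R_k''-\|WP_k+2P_k'\|_F^2\ \ge\ \kappa^2\big(2T_k+2|\xi_k|^2\big)e_k-4\kappa q\,\bar e_k\ \ge\ \tfrac12R_ke_k-\tfrac1{32}\bar e_k .
$$

Q.E.D.

### 3.4 Proof of Theorem 1

Let $W$ be the derivative of $S(y+\alpha h)$ at zero. Then $e^{\alpha W}-S(y+\alpha h)=O(\alpha^2)$. Since $S(y+\alpha h)$ is a minimizer, replacing it by $e^{\alpha W}$ changes $L$ by $O(\alpha^4)$. So the first three derivatives of $\Phi$ along the line are those of

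$$
-\alpha\operatorname{tr}W+\frac1q\sum_jR_j(\alpha)^q+\frac1n\sum_jb_j(y+\alpha h).\tag{16}
$$

*Second derivative.* Put

$$
X=\sum_jR_j^{q-1}\|WP_j+2P_j'\|_F^2,\qquad Y=(q-1)\sum_jR_j^{q-2}(R_j')^2 .
$$

By (7) and (8), $\sum_jR_j^{q-1}\bar e_j\le8E$. Lemma 3 therefore gives

$$
\Phi''\ \ge\ X+Y+\tfrac12E-\tfrac14E=X+Y+\tfrac14E.\tag{17}
$$

This is the lower bound in (4), and with Lemma 1(a) it shows $\nabla^2\Phi\succ0$. Write $Z=\sqrt{\Phi''}$. By (5), (17) and Lemma 2,

$$
\|W\|_F^2=\sum_jR_j^{q-1}\|WP_j\|_F^2\le2X+8\sum_jR_j^{q-1}\|P_j'\|_F^2\lesssim Z^2.\tag{18}
$$

*Third derivative.* Let $s_j=\bar e_j+\|WP_j\|_F^2$. We have $\|WP_j\|_F^2\le2\|W\|_F^2$, $\ R_j^q\le2R_j^{q-1}$, and at most $2n$ pieces. So (8), (18) and Lemma 1(c) imply

$$
s_j\lesssim q^2Z^2,\qquad\sum_j\omega_js_j\lesssim Z^2.\tag{19}
$$

By Leibniz's rule,

$$
\begin{aligned}
R_j'&=\operatorname{tr}G_j'+\langle P_j,WP_j\rangle,\\
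R_j''&=\operatorname{tr}G_j''+4\langle P_j',WP_j\rangle+\|WP_j\|_F^2,\\
R_j'''&=\operatorname{tr}G_j'''+3\langle G_j'',W\rangle+6\langle WP_j',WP_j\rangle+\langle WP_j,W^2P_j\rangle .
\end{aligned}
$$

Lemma 2 and (18) now yield

$$
|R_j'|\lesssim\sqrt{s_j}\lesssim qZ,\qquad|R_j''|\lesssim s_j,\qquad|R_j'''|\lesssim qZs_j .
$$

Differentiating (16) three times gives

$$
\Phi'''=\sum_j\Big(R_j^{q-1}R_j'''+\frac{b_j'''}n\Big)+3(q-1)\sum_jR_j^{q-2}R_j'R_j''+(q-1)(q-2)\sum_jR_j^{q-3}(R_j')^3 .
$$

By (7), (19) and Lemma 1(c), the first part is $O(qZ^3)$ and the second is $O(q^2Z^3)$. In the third part, the pieces with $R_j\ge1/2$ contribute at most $2qY\max_j|R_j'|\lesssim q^2Z^3$. The other pieces have $qR_j^{q-3}\le8/n\le8\omega_j$, so they contribute $O(q\cdot qZ\sum_j\omega_js_j)=O(q^2Z^3)$. Hence

$$
|\Phi'''|\lesssim q^2(\Phi'')^{3/2}.\tag{20}
$$

*First derivative and upper bound.* If $W$ is replaced by $0$, then (16) majorizes $\Phi(y+\alpha h)$, with equality at $\alpha=0$. The first derivatives agree, so

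$$
|\Phi'|=\Big|\sum_j\big(R_j^{q-1}\operatorname{tr}G_j'+b_j'/n\big)\Big|\lesssim\sum_j\omega_j\sqrt{\bar e_j}\le\sqrt{4(m+2)E}\lesssim\sqrt{m\,\Phi''}.\tag{21}
$$

Comparing second derivatives gives $\Phi''\lesssim q\sum_j\omega_j\bar e_j\lesssim qE$, which completes (4).

*Boundary behavior.* Let $y$ tend to a point of $\partial K$. Some $\phi_k$ tends to infinity. All $b_j$ stay bounded below, since $\phi_k\ge0$ and $v_i\ge\ell_i$. It follows that $G_i\succeq\sigma a_ia_i^T$ for a fixed $\sigma>0$, so $\min_SL$ stays bounded below too. Thus $\Phi\to\infty$.

By (20), $C_0q^4\Phi$ is self-concordant for a large enough absolute constant $C_0$. By (21), its parameter is $O(mq^4)$.

Q.E.D.

### 3.5 The dual side

The corresponding statement for $(GD)$ is much easier. It needs only the polyhedral case and the compatibility argument of [17, 10]. With one more logarithm it already follows from [13].

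**Corollary 1** *Suppose $d\ge1$ and $(GD)$ has a positive feasible point. Then $\{(x,\tau):x>0\text{ dual feasible},\ F(x)<\tau\}$ has an explicit self-concordant barrier with parameter $O(d\log^4(2n))$.*

**Proof** On the $d$-dimensional affine hull of the feasible set, apply Theorem 1 to the constraints $e^{-x_i}<1$, obtaining $\Psi$. For a direction $h$ let $w_i=h_i/x_i$ and $\bar w_k=\sum_{[k]}h_i/\lambda_k$. Then

$$
F''=\sum_k\sum_{[k]}x_i(w_i-\bar w_k)^2,\qquad F'''=-\sum_k\sum_{[k]}x_i(w_i-\bar w_k)^2(w_i+2\bar w_k).
$$

By (B1), $|w_i|\le\sqrt{\Psi''}$, so $|F'''|\le3F''\sqrt{\Psi''}$. Hence $\chi=-\ln(\tau-F)$ satisfies $(\chi')^2\le\chi''$ and $|\chi'''|\le3\chi''(\sqrt{\Psi''}+\sqrt{\chi''})$. An absolute multiple of $\chi+\Psi$ is the required barrier.

Q.E.D.

## 4 Recovering a solution for the dual GP

The method of [12] works with dual variables and recovers primal ones. Here we go the other way, and must produce $n$ nonnegative multipliers from a gradient in $R^m$.

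**Proposition 1** *There is an absolute constant $C_1$ with the following property. If $y\in K$ and $\mathrm{dec}(\gamma,y)\le(2n)^{-C_1}$, then one linear system of order $m$ yields $x\ge0$ with*

$$
\sum_ix_ia_i=-\gamma,\qquad\mathrm{gap}(y,x)\le(2n)^{C_1}.
$$

**Proof** Let $\Pi$ stand for bounds of the form $(2n)^{O(1)}$. After rescaling $\gamma$ and $x$ we may work with $\Phi$ in place of $\Psi$. We again take $S(y)=I$. Differentiating (3) with $S$ fixed gives $\nabla\Phi=\sum_k\Theta_k\xi_k+\sum_iz_ia_i$, where

$$
\begin{aligned}
\Theta_k&=\tfrac1n+\sum_{[k]}\omega_i\beta_1(v_i)+\kappa^2R_k^{q-1}\big(4T_k+2|\xi_k|^2\big),\\
z_i&=\omega_i\beta_1(v_i)+\kappa^2R_k^{q-1}u_i\big(4|a_i|^2+2a_i^T\xi_k\big),\qquad i\in[k].
\end{aligned}
$$

Note that $4|a_i|^2+2a_i^T\xi_k+2|\xi_k|^2\ge0$. Also $u_ir_i^2$ and $u_ir_i^3$ are bounded, and $1/r_i\lesssim u_i+\beta_1(v_i)$. With (6) and (10) this gives

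$$
\Pi^{-1}\le\Theta_k\le\Pi,\qquad|z_i|\le\Pi/r_i,\qquad\Theta_ku_i+z_i\ge\Pi^{-1}(u_i+1/r_i).\tag{22}
$$

Let $M=\sum_ia_ia_i^T/r_i^2+\sum_k\xi_k\xi_k^T$, and solve $Mh=\gamma+\nabla\Phi$. By (9)–(11), $\nabla^2b_j\preceq O(1)M$ for every $j$, so $\nabla^2\Phi\preceq\Pi M$ by (4). Hence $|\xi_k^Th|$ and $|a_i^Th|/r_i$ are at most $\sqrt{h^TMh}\le\Pi\cdot\mathrm{dec}(\gamma,y)$.

Subtract $\xi_k^Th$ from $\Theta_k$, and $a_i^Th/r_i^2$ from $z_i$. For large $C_1$ this preserves (22), with a larger $\Pi$. Then $x_i:=\Theta_ku_i+z_i$ is positive and $\sum_ix_ia_i=-\gamma$.

To bound the gap, put $\bar\lambda_k=\Theta_k/(1-g_k)=\Theta_k(1+\sum_{[k]}u_i)$, so that $\Theta_ku_i=\bar\lambda_ke^{\ell_i}$. Since $\lambda_k\ln(\bar\lambda_k/\lambda_k)\le\bar\lambda_k-\lambda_k$, block $k$ contributes to (1) at most

$$
\Theta_k+\sum_{[k]}\Big(x_i\ln\frac{x_i}{\Theta_ku_i}-z_i\Big).
$$

If $r_i\le1$, the summand is at most $z_i^2/(\Theta_ku_i)\le\Pi$. If $r_i>1$, then $x_i\le\Pi/r_i$ and $\ln(1/u_i)\le2r_i$, so the summand is again at most $\Pi$.

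Q.E.D.

## 5 An infeasible algorithm

We return to an arbitrary program $(GP)$. Given $\epsilon\in(0,1/2]$, set

$$
B=1+\ln n+\max_i|\ln c_i|,\qquad\Lambda=n/\epsilon,\qquad\Omega=\epsilon^{-3},\qquad T=2(1+\Lambda)B,\qquad\bar a=\sum_ia_i .
$$

Consider the auxiliary program in $\hat y=(y,\tau,\theta)$:

$$
(AP)\qquad
\begin{array}{ll}
\text{minimize}&\hat c^{\,T}\hat y:=\tau+\Lambda\theta\\
\text{subject to}&f_0(y)\le\tau,\qquad f_k(y)\le\theta\quad(k\ge1),\\
&\theta\ge0,\qquad\bar a^Ty\ge-\Omega,\qquad\tau+\Lambda\theta\le T .
\end{array}
$$

Its constraints are posynomial, with $n+3$ terms whose exponent vectors span $R^{m+2}$. Let $\Psi$ be their barrier from Theorem 1, and $\nu=O(m\log^4(2n))$ its parameter. At $\hat y^0=(0,B,B)$ the logarithm of every constraint posynomial is at most $-1$. Put $Q=\Omega+nB+T$ and $\Gamma=3nQ$.

We apply the usual two-phase scheme of [17]. To *recenter* means to move from a point with $\mathrm{dec}(\gamma,\hat y)\le1/10$ to one with $\mathrm{dec}(\gamma,\hat y)\le1/20$. By (B3), one Newton step does this.

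**ALG 1 Infeasible path-following algorithm**

Set $\hat y\leftarrow\hat y^0$, $\ \gamma\leftarrow-\nabla\Psi(\hat y^0)$ and $\alpha=1/(40\sqrt\nu)$.

1. *Repeatedly set $\gamma\leftarrow(1-\alpha)\gamma$ and recenter, until $\gamma$ has shrunk by a factor of at least $480\nu^2\Gamma$.*
2. *Set $\gamma\leftarrow\hat c/(40\Gamma)$ and recenter.*
3. *Repeatedly set $\gamma\leftarrow(1+\alpha)\gamma$ and recenter, until $\gamma=\hat c/\mu$ with $\mu\le\epsilon(2n+6)^{-C_1}$.*
4. *Take Newton steps until $\mathrm{dec}(\gamma,\hat y)\le(2n+6)^{-C_1}$.*
5. *Compute multipliers by Proposition 1 and scale them so that $\lambda_0=1$.*

**Theorem 2** *For every program $(GP)$, ALG 1 takes*

$$
O\big(\sqrt m\,\log^2(2n)\,\log(2nB/\epsilon)\big)
$$

*Newton steps. It returns $y$, $x\ge0$ and residuals $\theta_P,\theta_D\ge0$ such that*

$$
f_k(y)\le\theta_P\ \ (k\ge1),\qquad\lambda_0=1,\qquad\lambda_+\le\Lambda,\qquad\sum_ix_ia_i=\theta_D\,\bar a,\tag{23}
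$$

$$
f_0(y)+\Lambda\theta_P+\Omega\theta_D\ \le\ -F(x)+\epsilon.\tag{24}
$$

**Proof** On the feasible set of $(AP)$ we have $\sum_i\ell_i\ge-\Omega-nB$. Also $\ell_i\le\tau$ on $[0]$ and $\ell_i\le\theta$ elsewhere. Hence $\tau\ge-\Omega-nB-n\theta$. Since $\tau+\Lambda\theta\le T$ and $\Lambda\ge2n$, we obtain

$$
n\theta\le Q,\qquad-2Q\le\tau\le Q,\qquad-nQ\le\ell_i\le Q .
$$

So the logarithm of each of the $n+3$ terms ranges within $[-\Gamma,0]$. In particular, the feasible set is bounded and the objective varies on it by at most $\Gamma$.

It also follows that $\hat y^0\pm(\hat y-\hat y^0)/\Gamma$ is feasible whenever $\hat y$ is. By (B1), $\|\hat y-\hat y^0\|_{\hat y^0}\le3\nu\Gamma$. The initial $\gamma$ has $\|\gamma\|_{\hat y^0}^*\le2\nu$, so it varies by at most $12\nu^2\Gamma$ on the feasible set.

Each update in Steps 1 and 3 raises the decrement to at most $(1+\alpha)/20+\alpha\sqrt\nu\le1/10$. By (B1), the dual local norm of a linear form is at most its variation on the feasible set. So in Step 2 the old and the new $\gamma$ both have norm at most $1/40$, and the decrement is again at most $1/10$. The total number of steps is $O(\sqrt\nu\log(2n\nu\Gamma/\epsilon))$, which is the stated bound.

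Multiply the multipliers from Proposition 1 by $\mu$. Let $x$ be those of the original terms, and $\zeta_0,\theta_D,\zeta$ those of the last three constraints. Their linear equations read

$$
\sum_ix_ia_i=\theta_D\bar a,\qquad\lambda_0=1+\zeta,\qquad\lambda_++\zeta_0=\Lambda(1+\zeta).
$$

By (1), the gap bound reads

$$
\tau+\Lambda\theta+F(x)+\Omega\theta_D+T\zeta\le\epsilon .
$$

Since $T\ge\tau+\Lambda\theta$, this implies $(1+\zeta)(\tau+\Lambda\theta)+F(x)+\Omega\theta_D\le\epsilon$. Divide $x$ and $\theta_D$ by $1+\zeta$, and put $\theta_P=\theta$. Then (23) and (24) follow.

Q.E.D.

The step count does not depend on the exponents $a_{ij}$.

## 6 Implementation

### 6.1 Computing the scaling matrix

Related iterations for ordinary Lewis weights are analyzed in [8, 5]. The following one handles our matrix pieces directly.

**SUB 1 Computing $S(y)$**

- Start with $U=(m\sum_jG_j)^{-1/2}$.
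- Repeat: form $M=\sum_j\langle G_j,UU^T\rangle^{q-1}\,U^TG_jU$ and set $U\leftarrow UM^{-1/(2q)}$.
- Return $\tilde S=UU^T$.

We call one repetition a *pass*. It costs $O(nm^2)$ operations and one spectral decomposition of order $m$.

**Proposition 2** *For $0<\delta<1/2$, after $O(q\log(2n/\delta))$ passes we have $(1-\delta)S(y)\preceq\tilde S\preceq(1+\delta)S(y)$, and $L(y,\tilde S)$ is within $\delta$ of its minimum.*

**Proof** We drop the argument $y$ from $L$. Change coordinates so that the current $U$ is $I$, and put $D=\operatorname{tr}(M-I-\ln M)$. The sum in (3) is convex in $S$, with gradient $M$ at $I$. Therefore

$$
L(S)-L(I)\ge-\ln\det S+\langle M,S-I\rangle\ge-D\qquad\text{for all }S\succ0.\tag{25}
$$

Jensen's inequality in an eigenbasis of $M$ gives $\langle G_j,M^{-1/q}\rangle^q\le(\operatorname{tr}G_j)^{q-1}\langle G_j,M^{-1}\rangle$. The right-hand sides sum to $m$, so $L(M^{-1/q})-L(I)\le-D/q$. Each pass thus multiplies $L-\min L$ by at most $1-1/q$.

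Let $\bar G=\sum_jG_j$. At the start $\langle\bar G,UU^T\rangle=1$. At the optimum $\langle\bar G,S\rangle\le4n$, so $\det(\bar GS)\le(4n/m)^m$. The initial excess is therefore at most $m\ln(4n)$.

Finally, choose coordinates with $S(y)=I$. By (5), the first inequality in (25) becomes $L(\tilde S)-\min L\ge\operatorname{tr}(\tilde S-I-\ln\tilde S)$. An excess of $\delta^2/4$ thus suffices.

Q.E.D.

### 6.2 Solving for a direction

Neither $S(y)$ nor $\nabla^2\Psi$ is needed exactly.

**Proposition 3** *The output (23)–(24) can be computed deterministically at the cost of $O(\sqrt m\,\log^5(2n)\log(2nB/\epsilon))$ passes.*

**Proof** Use $\tilde S$ in place of $S(y)$, with $\delta=(2n)^{-C}$ for a large constant $C$. The powers of $R_j$ change by factors $1+O(q\delta)$. In normalized coordinates, $\langle G_j',S\rangle$ changes by at most $\delta\|G_j'\|_1$.

As in (21), the computed gradient $\tilde g$ of $f=\gamma^T\hat y+\Psi$ then has error $\eta=O(q\delta\sqrt\nu)$ in the dual local norm. By (4), a fixed multiple $J$ of the computed $\mathcal E$ satisfies $\nabla^2\Psi\preceq J\preceq\chi\nabla^2\Psi$ with $\chi=O(q)$. Both $\tilde g$ and $J$ cost $O(nm^2)$ operations.

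Take the step $-J^{-1}\tilde g$, and put $D=\tilde g^TJ^{-1}\tilde g$. Suppose the excess $f-\min f$ is at most $0.01$. By (B3), the decrement $N$ is then at most $0.15$, and the excess lies between $N^2/3$ and $N^2$. The step has local norm at most $\sqrt D\le0.2$. By (B2) it decreases $f$ by at least

$$
\tfrac38D-\eta\sqrt D\ \ge\ \tfrac14D-2\eta^2 .
$$

Since $D\ge(N^2/2-\eta^2)/\chi$, the new excess is at most $1-1/(8\chi)$ times the old one, plus $3\eta^2$.

A recentering starts with excess below $0.01$, so it takes $O(q)$ such steps. Step 4 takes $O(q^2)$ of them. Each needs $O(q^2)$ passes.

The proof of Theorem 2 uses only that the initial $\gamma$ has decrement at most $1/20$ and dual norm at most $2\nu$, so the computed gradient will do. In Proposition 1, the formulas for $\Theta_k$ and $z_i$ evaluated with $\tilde S$ represent the computed gradient exactly and still satisfy (22). That proof therefore applies as well.

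Q.E.D.

## 7 Duality states and accuracy of the objective values

A small residual need not give an equally small objective error. The next theorem quantifies the loss. Its proof is a facial reduction in the sense of [2]. Repeated square roots of this kind are known for convex quadratic systems [20], and error bounds for exponential cones are developed in [14].

In this section, constants in $O(\cdot)$ depend on the program.

**Theorem 3** *Suppose $(GD)$ is consistent and $v^*<\infty$. Let $s=\min\{m,d,p\}$. If $0\le\theta\le1$ and $f_k(y)\le\theta$ for all $k\ge1$, then*

$$
f_0(y)\ \ge\ v^*-O\big(\theta^{2^{-s}}\big).
$$

*If $v^*$ is attained, the error is $O(\theta)$. For each $s\ge1$ there is a program with $m=d=p=s$ for which the exponent cannot be increased.*

**Proof** Let $\mathcal D$ be the dual feasible set, so $\dim\mathcal D\le d$. We prove the bound with $\dim\mathcal D$ in place of $d$, without the spanning assumption, by induction on $p$.

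If $v^*$ is attained, (2) gives the error $O(\theta)$. This covers $p=0$, where $\mathcal D$ is compact. By (2) it also suffices to treat small $\theta$. Deleting the terms whose multipliers vanish on all of $\mathcal D$ leaves the dual unchanged and can only decrease the $g_k$. So we may assume that $\mathcal D$ contains a positive point.

Suppose $v^*$ is not attained. Then a maximizing sequence is unbounded. Normalizing it and passing to a limit gives $z\ge0$, $z\ne0$, with

$$
\sum_iz_ia_i=0,\qquad\lambda_0(z)=0,\qquad F(z)=0 .
$$

Let $\mathcal J$ be the union of the blocks with $\lambda_k(z)>0$, and put $\gamma_i=\ln(z_i/(c_i\lambda_k(z)))$ for $i\in\mathcal J$. For $x\in\mathcal D$, let $\tilde x$ be its part outside $\mathcal J$. By homogeneity, the following limit is the directional derivative of $F$ at $z$:

$$
F_\infty(x):=\lim_{\alpha\to\infty}F(x+\alpha z)=F(\tilde x)+\sum_{\mathcal J}\gamma_ix_i .
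$$

We have $F_\infty\ge-v^*$, because $x+\alpha z\in\mathcal D$. Taking $x>0$ shows that no $\gamma_i$ is $-\infty$, so $z>0$ on $\mathcal J$. Subadditivity gives $F_\infty\le F$. Hence $\inf_{\mathcal D}F_\infty=-v^*$.

Now let $f_k(y)\le\theta$ for all $k\ge1$. Applying (1) to $z$ gives

$$
\sum_k\lambda_k(z)\big(KL_k+\theta-f_k(y)\big)=\theta\,\lambda_+(z).
$$

So $KL_k=O(\theta)$ and $|f_k(y)|=O(\theta)$ for the blocks in $\mathcal J$. Pinsker's inequality yields

$$
a_i^Ty=\gamma_i+O(\sqrt\theta),\qquad i\in\mathcal J.\tag{26}
$$

Let $\mathcal L=\{y':a_i^Ty'=\gamma_i,\ i\in\mathcal J\}$. If $\mathcal L$ is empty, (26) is impossible for small $\theta$ and there is nothing to prove. Otherwise $y$ is within $O(\sqrt\theta)$ of some $y'\in\mathcal L$.

Restrict the program to $\mathcal L$ and delete the blocks in $\mathcal J$. The new dual requires $\tilde x\ge0$, $\lambda_0=1$, and $\sum_{i\notin\mathcal J}x_ia_i\in\operatorname{span}\{a_i:i\in\mathcal J\}$. Since $z>0$ on $\mathcal J$, its feasible set is exactly the projection of $\mathcal D$. The projection annihilates $z$, so the dimension drops. For any $y^0\in\mathcal L$, the new dual objective is

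$$
-F(\tilde x)+\sum_{i\notin\mathcal J}x_ia_i^Ty^0=-F_\infty(x).
$$

Its supremum is therefore still $v^*$.

If $a_i=0$ for all $i\in\mathcal J$, take $y'=y$ and apply the induction hypothesis without loss. Otherwise each of $m$, $\dim\mathcal D$ and $p$ has dropped. The $f_k$ are Lipschitz, so the hypothesis applies to $y'$ with residual $O(\sqrt\theta)$. This gives the claimed exponent.

For sharpness, consider

$$
\text{minimize }e^{y_s}\quad\text{subject to }\cosh y_1\le1,\qquad e^{-y_{k-1}}\cosh y_k\le1\quad(k=2,\dots,s).
$$

It has $2s+1$ terms, so $m=d=p=s$. Its dual is consistent, as one sees by solving the equations from $k=s$ downward. The only feasible point is $y=0$, and the relaxed feasible sets are compact. Hence the subvalue is 1 and $v^*=0$.

Take $y_k=\theta^{2^{-k}}$ for $k<s$ and $y_s=-\theta^{2^{-s}}$. Since $\ln\cosh\sigma\le\sigma^2$, this point has $f_k\le\theta$ for all $k\ge1$, and $f_0=-\theta^{2^{-s}}$.

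Q.E.D.

We can now describe the output of ALG 1 for every program.

**Corollary 2** *As $\epsilon\downarrow0$:*

*(a) If $(GD)$ is inconsistent, $\theta_D$ stays bounded away from zero.*

*(b) If $(GD)$ is consistent and $v^*=\infty$, then $\theta_D=O(\epsilon^2)$ and $-F(x)\to\infty$.*

*(c) If $(GD)$ is consistent and $v^*<\infty$, then $\theta_D=O(\epsilon^2)$ and $\theta_P=O(\epsilon)$. Both $f_0(y)$ and $-F(x)$ are within $O(\epsilon^{2^{-s}})$ of $v^*$, and within $O(\epsilon)$ if $v^*$ is attained.*

**Proof** (a) The cone $\{(\sum_ix_ia_i,\lambda_0):x\ge0\}$ is finitely generated, hence closed. It contains $(\theta_D\bar a,1)$ but not $(0,1)$.

For (b) and (c), let $x^0$ be dual feasible. By (2) and (24),

$$
-F(x^0)+\big(\Lambda-\lambda_+(x^0)\big)\theta_P+\Omega\theta_D\le-F(x)+\epsilon.\tag{27}
$$

For small $\epsilon$ we have $\Lambda\ge\lambda_+(x^0)$, and $-F(x)\le(1+\Lambda)B$ by (23). So (27) gives $\theta_D=O(\epsilon^2)$. As $x^0$ is arbitrary, it also gives (b).

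(c) By Hoffman's theorem [11], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $x$ is within $O(\epsilon^2)$ of a dual feasible point.

The function $F$ is a sum of a linear function and functions $\pm\sigma\ln\sigma$, whose arguments here are $O(1/\epsilon)$. Moving to the feasible point therefore changes it by $O(\epsilon^2\ln(1/\epsilon))$. Hence $-F(x)\le v^*+O(\epsilon)$, and (27) gives $\theta_P=O(\epsilon)$. Finally, (24) gives $f_0(y)-\epsilon\le-F(x)$, and Theorem 3 bounds $f_0(y)$ from below.

Q.E.D.

**Remark 2** The bounded subconsistency assumed in [12] implies that $v^*$ is attained [12, Proposition 4]. Under that assumption all four errors are $O(\epsilon)$.

## 8 Concluding remarks

Our conclusions about the degree of difficulty are these.

- *It affects the barrier parameter and the step count of ALG 1 only through logarithms.* The insensitivity observed in [12] can thus be guaranteed in the worst case, by a method different from theirs.
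- *When it is small, it can be exploited.* The dual epigraph has a barrier whose parameter is nearly linear in $d$.
- *It bounds the loss of accuracy on degenerate programs.* The sharp worst-case exponent relating residual and objective error is $2^{-\min\{m,d,p\}}$.

The results concern real arithmetic and iteration counts. We have not analyzed rounding errors or run numerical tests, and our constants are not tuned for practice. We do not claim a better sequential running time than cutting-plane methods. Corollary 2 separates the three states of the dual in the limit, not by a finite test. It remains open whether a comparable barrier exists for nested products and powers of posynomials without counting their auxiliary variables.
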